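\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sampling to a foregone conclusion with Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what an acquisition function can do to a Gaussian process (GP) posterior when the likelihood is correct and no observation is altered or withheld. Take a squared exponential prior in dimension $d\ge2$. Let the true function $f^*$ be the prior mean, any element of the reproducing kernel Hilbert space, or a typical draw from a squared exponential prior with other hyperparameters. We prove that the posterior can be made to converge almost surely to a point mass arbitrarily close to a continuous function $g$ if and only if $g$ equals $f^*$ somewhere. Moreover, the entire data sequence can have a law that is absolutely continuous with respect to the prior predictive law. No adversary is needed for such a failure: run on pure noise, the standard straddle rule becomes certain of a nonexistent function with positive probability. Consequently, even under a correct prior, posterior bands can shrink to zero while no valid frequentist band does. The proof stalls the prior-posterior-ratio martingale, and shows that the zero set of a Gaussian entire function of several variables is connected.
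\end{abstract}

\section{Introduction}

Bayesian optimization (BO) and active learning fit a GP to noisy evaluations of an unknown function $f^*$, and let an acquisition function choose each query from the earlier data. Bayes' rule ignores how the queries were chosen. A user who doubts the prior might still trust the posterior when
\begin{itemize}
\item the noise model is exactly right and $f^*$ is as smooth as the kernel expects,
\item the posterior variance tends to zero over the whole domain, and
\item the data pass every check that data from the prior would almost surely pass.
\end{itemize}
\textbf{We show that all three conditions can hold while the posterior converges to essentially any function fixed in advance.} For the squared exponential kernel in dimension $d\ge2$, up to an arbitrarily small error, the only constraint on the limit is that it equal $f^*$ at one point (Theorem~\ref{thm:main}). For example, the posterior can become certain that the minimum lies next to the true maximum.

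Our starting point is the work of \citet{NR}. They observed that the ratio of prior to posterior at $f^*$ is a martingale under every acquisition function, and used it to build a confidence sequence that survives a wrong prior. Their paper raises two questions. How wrong can the posterior remain as data accumulate? And how much wider than the posterior band must a robust band be when the prior is right? Theorem~\ref{thm:main} answers the first. For the second, we show that the ratio of widths can tend to infinity for \emph{every} valid method, under a standard acquisition function (Theorem~\ref{thm:straddle} and Corollary~\ref{cor:price}).

The argument has two steps. First, if we query only where the posterior mean equals $f^*$, then data from $f^*$ look like data from the prior, and the posterior behaves as if it were learning a draw from the prior. It sees only one contour of that draw. Second, any small piece of such a contour is enough to remove all posterior uncertainty.

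\paragraph{Outline.} Section~\ref{sec:background} fixes notation and recalls standard facts. Section~\ref{sec:main} carries out the two steps and proves the main theorem. Section~\ref{sec:practice} treats the straddle rule and the price of robustness, and shows why the kernel and the dimension matter. Section~\ref{sec:discussion} covers related work and open questions.

\section{Mathematical background}\label{sec:background}

\paragraph{Gaussian processes.} Let $\Xcal\subset\RR^d$ be a compact box, and let $\|\cdot\|$ be the supremum norm on $\Xcal$. All boxes have nonempty interior. The working prior is $\Pi=\GP(0,\kappa)$ with $\kappa(x,x')=\sigma^2\exp(-|x-x'|^2/(2\ell^2))$. Observations have the form $Y_t=f(X_t)+\epsilon_t$, with independent $N(0,\eta^2)$ errors. After rescaling, $\ell=\eta=1$. The functions
\[
e_k(x)=\sigma e^{-x\cdot x/2}\,x^k/\sqrt{k!},\qquad k\in\mathbb N^d,
\]
form an orthonormal basis of the reproducing kernel Hilbert space $\Hcal$, which is dense in $C(\Xcal)$. They satisfy $\sum_k\|e_k\|<\infty$, and $\Pi$ is the law of $\sum_k\xi_ke_k$ for independent standard normal $\xi_k$. The posterior $\Pi_t$ has mean $\mu_t$ and standard deviation $\sigma_t$. The maximum information gain $\gamma_n=\sup_{x_1,\dots,x_n}\frac12\log\det(I+(\kappa(x_i,x_j))_{i,j})$ is $O(\log^{d+1}n)$ \citep[Theorem 5]{Srinivas}.

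\paragraph{Modified priors.} A \emph{modified prior} $\Gamma$ is the law of $h+\sum_kc_k\xi_ke_k$, where $h\in\Hcal$, $c_k\in(0,1]$, and all but finitely many $c_k$ equal one. This includes $\Pi$. By the Cameron--Martin theorem, $\Gamma$ and $\Pi$ are equivalent, meaning that they have the same null sets. Write $m_t$, $\kappa'_t$ and $s_t$ for the posterior mean, covariance and standard deviation under $\Gamma$. Then
\begin{equation}\label{eq:var}
s_t^2(x)=\min_{w\in\RR^t}\Big\{\Var_\Gamma\Big(f(x)-\sum_iw_if(X_i)\Big)+|w|^2\Big\},
\end{equation}
where the queries are held fixed. So $s_t$ decreases as data are added, and $(\min_kc_k)\,\sigma_t\le s_t\le\sigma_t$ for the same queries. Applying Cauchy--Schwarz to \eqref{eq:var} gives
\begin{equation}\label{eq:lower}
\phi(x)^2\le\sigma_t^2(x)\Big(\|\phi\|_\Hcal^2+\sum_{i\le t}\phi(X_i)^2\Big)\qquad(\phi\in\Hcal).
\end{equation}

\paragraph{Acquisition functions.} Let $\Dcal_t$ be the sigma-field of the first $t$ observations. An acquisition function is a rule that makes $X_t$ a $\Dcal_{t-1}$-measurable point of $\Xcal$. Ties are broken lexicographically. Given the rule, $P_f$ is the law of the infinite data sequence when the truth is $f$. The \emph{prior predictive law} is $P_\Gamma=\int P_f\,\Gamma(df)$. We also write $P_\Gamma$ for the joint law of $f$ and the data.

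\paragraph{Collapse.} The posterior \emph{collapses to} $f_\infty$ if $\int\|f-f_\infty\|\,\Pi_t(df)\to0$. For nonadaptive queries and $f^*\in\Hcal$, it can collapse only to the truth, because \eqref{eq:var} bounds the mean squared error at $x$ by $\max(1,\|f^*\|^2_\Hcal)\,\sigma_t^2(x)$. We use two standard facts about modified priors.
\begin{itemize}
\item[(F1)] The $s_t$ have a common Lipschitz constant. If $s_t\to0$ pointwise, then $\zeta_t\sim\GP(0,\kappa'_t)$ satisfies $\EE\|\zeta_t\|_{C^1}^2\to0$, so the Lipschitz constants of $s_t$ tend to zero.

Indeed, $\kappa-\kappa'_t$ is positive semidefinite, so $\EE\|\zeta_t\|^2_{C^2}$ is bounded by its value under $\Pi$. For each $\theta>0$ there is a finite grid with $\|\zeta\|_{C^1}\le C_\theta\max_{\rm grid}|\zeta|+\theta\|\zeta\|_{C^2}$.
\item[(F2)] Under $P_\Gamma$, the martingale $m_t=\EE[f\mid\Dcal_t]$ converges almost surely, uniformly on compact subsets of $\CC^d$, to an entire function $m_\infty$. The covariances decrease to a limit $\kappa'_\infty$, and the law of $f$ given $\Dcal_\infty$ is $\GP(m_\infty,\kappa'_\infty)$. This is martingale convergence in a separable Banach space; compare \citet{Bect}.
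\end{itemize}
Together they show that, $P_\Pi$-almost surely, the posterior collapses to $f$ whenever $\sigma_t\to0$ pointwise.

\paragraph{Entire functions.} The Fock space consists of the functions $\Phi(z)=\sum_ka_kz^k/\sqrt{k!}$ on $\CC^d$ with $\|\Phi\|_2^2=\sum|a_k|^2<\infty$. Thus $\Hcal$ is the set of functions $\sigma e^{-x\cdot x/2}\Phi(x)$ with real $a_k$. Here $z\cdot w=\sum_jz_jw_j$. We have $|\Phi(z)|\le\|\Phi\|_2e^{|z|^2/2}$, and approximation by polynomials shows that $e^{-|z|^2/2}\Phi(z)\to0$ at infinity. For each $z$, the map $\Phi(w)\mapsto e^{w\cdot\bar z-|z|^2/2}\Phi(w-z)$ preserves the norm. For nonnegative functions on $\CC^d$ we write
\[
A\lesssim B\quad\text{if for every $\theta>0$ there is $C_\theta$ with $A(z)\le C_\theta e^{\theta|z|^2}B(z)$ for all $z$.}
\]

\section{Deriving a posterior that converges to the wrong function}\label{sec:main}

\subsection{Stalling the prior-posterior-ratio martingale}

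Fix a continuous $f^*$, a modified prior $\Gamma$ and an acquisition function. Put
\[
\Delta_t=m_{t-1}(X_t)-f^*(X_t),\qquad v_t=s_{t-1}^2(X_t).
\]
Given $\Dcal_{t-1}$, the residual $Y_t-f^*(X_t)$ has law $N(0,1)$ under $P_{f^*}$ and law $N(\Delta_t,1+v_t)$ under $P_\Gamma$. The prior-posterior-ratio $R_t(f^*)$ of \citet{NR} is the likelihood ratio of $P_\Gamma$ to $P_{f^*}$ on $\Dcal_t$. They use the fact that it rarely becomes large under $P_{f^*}$. We will keep it from becoming small. Queries with $\Delta_t=0$ remove the difference in means, and the difference in variances turns out to be harmless.

\begin{lemma}\label{lem:sum}
There is a finite function $W$, with $W(b)\to0$ as $b\to0$, such that $\sum_tv_t^2\le W(b)$ for every sequence of queries and every modified prior with $\|s_0\|\le b$.
\end{lemma}
\begin{proof}
Take any $n$ indices and discard all other observations. This can only increase the corresponding $v_t$. Afterwards, the sum of $\frac12\log(1+v_t)$ over these indices is an information gain, so it is at most $\gamma_n$. Since $v_t\le\sigma^2$, the smallest of the $n$ values is at most $C\gamma_n/n$, where $C=2\sigma^2/\log(1+\sigma^2)$. Apply this to the $n$ largest of $v_1,\dots,v_T$ and let $T\to\infty$. We may take $W(b)=\sum_n\min(b^2,C\gamma_n/n)^2$. It is finite, and it tends to zero by dominated convergence.
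\end{proof}

The next lemma is a form of the predictable Kakutani criterion of Kabanov, Liptser and Shiryaev \citep[see][Section VII.6]{Shiryaev}.

\begin{lemma}\label{lem:stall}
(a) $P_{f^*}$ and $P_\Gamma$ are equivalent on the event that $\Delta_t=0$ for all large $t$.

(b) If $\|s_0\|\le b$ and $\tau$ is a stopping time with $\Delta_t=0$ for all $t\le\tau$, then
\[
|P_{f^*}(\tau<\infty)-P_\Gamma(\tau<\infty)|\le\sqrt{W(b)/8}.
\]

(c) $P_\Gamma$-almost surely, $\sum_t\Delta_t^2=\infty$ implies $R_t(f^*)\to\infty$.
\end{lemma}
\begin{proof}
When $\Delta_t=0$, the increment of $\log R_t(f^*)$ is
\[
\frac12\Big(\frac{v_t}{1+v_t}(Y_t-f^*(X_t))^2-\log(1+v_t)\Big).
\]
Under either law, its conditional mean is at most $v_t^2/4$ in absolute value, and its conditional variance is at most $v_t^2/2$. By Lemma~\ref{lem:sum}, the sum of these increments over $\{t:\Delta_t=0\}$ converges almost surely under both laws. So on the event in (a), $R_t(f^*)$ has a limit $R_\infty\in(0,\infty)$ under both. Now (a) follows from the Lebesgue decomposition $P_\Gamma(A)=\int_AR_\infty\,dP_{f^*}+P_\Gamma(A\cap\{R_\infty=\infty\})$.

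In (b), the bound on the means shows that the Kullback--Leibler divergence on $\Dcal_{\tau\wedge n}$ is at most $W(b)/4$. Apply Pinsker's inequality to $\{\tau\le n\}$ and let $n\to\infty$.

For (c), the Hellinger affinity $a_t$ of the two conditional laws is at most $\exp(-\Delta_t^2/(8+4\sigma^2))$. The process $R_t(f^*)^{-1/2}/\prod_{i\le t}a_i$ is a nonnegative $P_\Gamma$-martingale, so it is almost surely bounded. If $\sum\Delta_t^2=\infty$, the product tends to zero, and hence so does $R_t(f^*)^{-1/2}$.
\end{proof}

\subsection{Learning a whole function from a piece of one contour}

Call $f^*$ \emph{regular} if it extends to an entire function and the following holds for $\Pi$-almost every $f$: no nonzero $\phi\in\Hcal$ vanishes on a subset of $\{x\in\Xcal:f(x)=f^*(x)\}$ with positive $(d-1)$-dimensional Hausdorff measure.

This does not follow from analyticity alone, since many elements of $\Hcal$ vanish on a given line or circle. We will show that a piece of a \emph{random} contour continues analytically to the whole complex zero set, which is too large for any nonzero Fock function to vanish on. Let $F(z)=\sum_k\xi_kz^k/\sqrt{k!}$, with real coefficients as before.

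\begin{lemma}\label{lem:transversal}
Let $F^*$ be entire and real on $\RR^d$, with $|F^*|\lesssim e^{|z|^2/2}$. Almost surely, $G=F-F^*$ satisfies
\begin{equation}\label{eq:twosided}
|G|\lesssim e^{|z|^2/2}\lesssim|G|+|\nabla G|,
\end{equation}
and, with $\log^-=\max(-\log,0)$,
\begin{equation}\label{eq:mean}
\liminf_{n\to\infty}\ \operatorname*{mean}_{|z|=n}\ \log^-\big(e^{-n^2/2}|G(z)|\big)<\infty.
\end{equation}
\end{lemma}
\begin{proof}
Cauchy--Schwarz gives $|F(z)|^2\le e^{(1+\theta)|z|^2}\sum_k\xi_k^2(1+\theta)^{-|k|}$, and the sum is almost surely finite. This proves the first bound in \eqref{eq:twosided}. By Cauchy's estimates, the first and second derivatives of $G$ obey the same bound.

Either the real or the imaginary part of $e^{-|z|^2/2}G(z)$ is Gaussian with variance at least $1/2$. So $\EE\log^-(e^{-|z|^2/2}|G(z)|)$ is bounded in $z$, and Fatou's lemma gives \eqref{eq:mean}.

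It remains to bound $J(z)=e^{-|z|^2/2}(G(z),\nabla G(z))$ from below. Write $z=x+iy$. We claim that
\begin{equation}\label{eq:smallball}
P(|J(z)|\le\rho)\le
\begin{cases}
C\big((1+|z|)\rho\big)^{d+1},&y=0,\\
C\big((1+|z|+|y|^{-1})^3\rho\big)^{2d+2},&y\ne0.
\end{cases}
\end{equation}
Suppose $y\neq0$, and fix a unit vector $(a,b)\in\CC\times\CC^d$. The affine function $\lambda(w)=1+(w-z)\cdot y/(2i|y|^2)$ equals $1$ at $z$ and $0$ at $\bar z$. Set
\[
\Psi(w)=e^{w\cdot\bar z-|z|^2/2}\,\lambda(w)^2\Big(a+\big(b-a(\bar z+2\nabla\lambda)\big)\cdot(w-z)\Big).
\]
Then $(\Psi,\nabla\Psi)$ equals $e^{|z|^2/2}(a,b)$ at $z$ and vanishes at $\bar z$. Hence $\Psi(w)+\overline{\Psi(\bar w)}$ has real coefficients and the same value and gradient at $z$ as $\Psi$. By the norm-preserving map of Section~\ref{sec:background}, its norm is at most $\Lambda=C(1+|z|+|y|^{-1})^3$. Thus, under the linear map from $(\xi_k)$ to $J(z)-\EE J(z)\in\RR^{2d+2}$, every unit vector has a preimage of norm at most $\Lambda$. The covariance of $J(z)$ is therefore at least $\Lambda^{-2}I$, which gives \eqref{eq:smallball}. For $y=0$, take $\lambda=1$ and $(a,b)$ real, and use $\Psi$ itself.

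Fix $\theta>0$ and put $M=e^{\theta n^2}$. Almost surely, $J$ is $M$-Lipschitz on $\{|z|\le n\}$ for all large $n$. We treat points near $\RR^d$ first. Let $\rho=M^{-d-1}$, and take a $(\rho/M)$-net of the real points of this ball. The probability that $|J|\le2\rho$ somewhere on the net is at most $C(nM/\rho)^d(n\rho)^{d+1}=Cn^{2d+1}/M$, which is summable in $n$. So eventually $|J|\ge\rho/2$ on the part of the ball where $|y|\le\rho/(2M)$.

On the rest of the ball, $|y|^{-1}\le2M^{d+2}$. Take a $(\rho'/M)$-net of this region, with $\rho'=M^{-K}$. The probability that $|J|\le2\rho'$ somewhere on it is at most
\[
C(nM/\rho')^{2d}(n+M^{d+2})^{6d+6}(\rho')^{2d+2},
\]
which is summable if $K=K(d)$ is large enough. By Borel--Cantelli, $\inf_{|z|\le n}|J|\ge e^{-K\theta n^2}$ for all large $n$. Letting $\theta\to0$ along a sequence gives $1\lesssim|J|$.
\end{proof}

The next lemma is deterministic. Its proof adapts the $\bar\partial$ proof of Hartogs' extension theorem \citep[Section 2.3]{Hormander}, in the way that a vanishing theorem is used to prove that ample divisors are connected.

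\begin{lemma}\label{lem:connected}
Let $d\ge2$. If an entire function $G$ satisfies \eqref{eq:twosided}, then $V=\{z\in\CC^d:G(z)=0\}$ is a connected complex submanifold.
\end{lemma}
\begin{proof}
The gradient does not vanish on $V$, so $V$ is a submanifold. Suppose it is the disjoint union of nonempty closed sets $V_0$ and $V_1$.

\emph{Step 1: local geometry.} We show that
\begin{equation}\label{eq:geometry}
e^{|z|^2/2}\min(1,\dist(z,V))\lesssim|G(z)|,\qquad 1\lesssim\dist(z,V_0)+\dist(z,V_1).
\end{equation}
Put $G_z(w)=e^{-|z|^2/2}G(z+w)$. By \eqref{eq:twosided} and Cauchy's estimates, there is $r=r(z)\in(0,1]$ with $1\lesssim r$ such that $|G_z(0)|+|\nabla G_z(0)|\ge r$ and the Hessian of $G_z$ has norm at most $1/r$ on the unit ball.

The first bound is clear where $|G_z(0)|\ge r^3/64$, so suppose that $|G_z(0)|<r^3/64$. After a unitary change of coordinates, the linear part of $G_z$ is $aw_1$ with $|a|\ge r/2$. Write $w=(w_1,w')$ and $s=r^2/16$. On $Q=\{|w_1|\le s,\ |w'|\le s\}$,
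\[
|G_z(w)-G_z(0)-aw_1|\le|a||w|/4,\qquad\text{and}\qquad|G_z(0)|<|a|s/2.
\]
By Rouch\'e's theorem, each $w'$ gives exactly one zero $w_1$ in $Q$, and it depends continuously on $w'$. So the zeros in $Q$ form a connected set. The zero with $w'=0$ satisfies $|G_z(0)|\ge\frac34|a||w_1|$, which proves the first bound. For $z\in V_0$, connectedness gives $\dist(z,V_1)\ge r(z)^2/16$. For general $z$ with $\dist(z,V_0)\le1$, apply this at the nearest point of $V_0$. This proves the second bound.

\emph{Step 2: a smooth separator.} Let $\delta_j$ be a regularized distance to $V_j$. It is smooth off $V_j$, is within constant factors of $\dist(\cdot,V_j)$, and has bounded gradient \citep[Chapter VI, Theorem 2]{Stein}. Let $\chi=\psi(\delta_0/(\delta_0+\delta_1))$, where $\psi$ is smooth, equals $0$ on $[0,1/3]$ and equals $1$ on $[2/3,1]$. Then $\chi$ is smooth and equals $j$ near $V_j$. By \eqref{eq:geometry}, $|\nabla\chi|\lesssim1$, and $1\lesssim\dist(z,V)$ wherever $\nabla\chi\ne0$. Hence the functions
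\[
\omega_j=\frac1G\,\frac{\partial\chi}{\partial\bar z_j},\qquad j=1,\dots,d,
\]
extended by zero across $V$, are smooth and satisfy $|\omega_j|\lesssim e^{-|z|^2/2}$. They also satisfy $\partial\omega_j/\partial\bar z_l=\partial\omega_l/\partial\bar z_j$.

\emph{Step 3: a holomorphic separator.} With $dA$ denoting area, define
\[
u(z)=-\frac1\pi\int_\CC\omega_1(z_1+\zeta,z_2,\dots,z_d)\,\frac{dA(\zeta)}\zeta .
\]
The decay of $\omega_1$ shows that $u$ is continuous and tends to zero at infinity. The compatibility relations and the Cauchy--Pompeiu formula give $\partial u/\partial\bar z_j=\omega_j$ for every $j$. To justify differentiating under the integral, first convolve with a test function, which turns each $\omega_j$ into a Schwartz function. The equations then hold for distributions, and $u$ is smooth by elliptic regularity.

Since $d\ge2$, for each $z$ there is a unit vector $e$ that is orthogonal to $z$ for the Hermitian inner product. Then $|z+\zeta e|^2=|z|^2+|\zeta|^2$. Because $u$ vanishes at infinity, the Cauchy--Pompeiu formula on this complex line gives
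\[
|u(z)|\le\frac1\pi\int_\CC|\omega(z+\zeta e)|\,\frac{dA(\zeta)}{|\zeta|}\lesssim e^{-|z|^2/2}.
\]
Therefore $U=\chi-Gu$ is entire, satisfies $|U|\lesssim1$, and equals $j$ on $V_j$.

\emph{Step 4: the contradiction.} The function $U(1-U)$ vanishes on $V$, where $\nabla G\neq0$, so $U(1-U)/G$ is entire. Cauchy's estimates give $|U(1-U)|\lesssim\min(1,\dist(z,V))$. By \eqref{eq:geometry}, the quotient is $\lesssim e^{-|z|^2/2}$ in modulus, so it is zero by Liouville's theorem. Thus $U$ is constant, although it takes both values $0$ and $1$.
\end{proof}

\begin{proposition}\label{prop:regular}
Let $d\ge2$. The following functions are regular:
\begin{itemize}
\item[(a)] every entire $f^*$, real on $\RR^d$, with $|f^*(z)|\lesssim e^{|\operatorname{Im}z|^2}$;
\item[(b)] almost every draw from a squared exponential prior with any lengthscale and signal variance.
\end{itemize}
\end{proposition}
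\begin{proof}
In (a), $F^*(z)=\sigma^{-1}e^{z\cdot z/2}f^*(z)$ meets the hypothesis of Lemma~\ref{lem:transversal}. Fix an outcome for which \eqref{eq:twosided} and \eqref{eq:mean} hold. Suppose a Fock function $\Phi$ vanishes on a set $Z\subset V\cap\RR^d$ of positive $(d-1)$-dimensional measure. Near each of its real points, $V$ is a holomorphic graph over $d-1$ of the coordinates. Countably many such charts cover $Z$, so in one of them $Z$ projects to a subset of $\RR^{d-1}$ of positive measure. Hence $\Phi$ vanishes on that chart. By Lemma~\ref{lem:connected} and the identity theorem, it vanishes on all of $V$.

So $\Phi/G$ is entire. If $\Phi\ne0$, the mean of $\log|\Phi/G|$ over $\{|z|=n\}$ is finite and nondecreasing in $n$, by subharmonicity. But it is at most
\[
\log\max_{|z|=n}\big(e^{-n^2/2}|\Phi|\big)+\operatorname*{mean}_{|z|=n}\ \log^-\big(e^{-n^2/2}|G|\big).
\]
The first term tends to $-\infty$, and the second is bounded along a subsequence by \eqref{eq:mean}. Hence $\Phi=0$.

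For (b), let $\ell^*$ be the other lengthscale. If $\ell^*\ge1$, the first bound in \eqref{eq:twosided}, rescaled, shows that $f^*$ almost surely satisfies (a). If $\ell^*<1$, exchange the roles of the two functions. In units where $\ell^*=1$, almost every $f\sim\Pi$ satisfies the growth condition in (a). So \eqref{eq:twosided} and \eqref{eq:mean} hold, in those units, for almost every pair $(f,f^*)$. These are Borel conditions, so Fubini's theorem applies. The argument above then excludes every nonzero element of the Hilbert space for $\ell^*$. That space contains $\Hcal$, by comparison of spectral densities.
\end{proof}

Part (a) covers all of $\Hcal$, all polynomials and all band-limited functions. Part (b) is the kind of misspecification simulated by \citet{NR}. In one complex variable, \citet{LZ} show that the \emph{full} zero set of a Gaussian analytic function can be a uniqueness set for the Fock space, and our use of spherical means is in that spirit. The additional point here is that one small real piece suffices.

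\begin{lemma}\label{lem:collapse}
Let $f^*$ be regular, $\Gamma$ a modified prior and $B\subset\Xcal$ a box. Under any acquisition function, the following holds $P_\Gamma$-almost surely. If $m_\infty-f^*$ takes both signs on $B$ and
\begin{equation}\label{eq:track}
\max\{s_t(x):x\in B,\ m_t(x)=f^*(x)\}\to0,
\end{equation}
then $s_t\to0$ on all of $\Xcal$, and $m_\infty=f$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of interior points of $B$ near which $m_\infty-f^*$ takes both signs in every neighborhood. Choose interior points $a,b$ where the signs are opposite. For every small $u$ orthogonal to $b-a$, the function is analytic on the segment $[a+u,b+u]$ and has opposite signs at its ends. So the segment meets $Z$. Thus $Z$ has positive $(d-1)$-dimensional measure.

Let $z\in Z$. For all large $t$, any given ball around $z$ contains a zero of $m_t-f^*$ in $B$. By \eqref{eq:track} and (F1), $s_t(z)\to0$. Given $\Dcal_\infty$, the process $f-m_\infty$ is continuous, centered and has variance zero on $Z$, by (F2). So almost surely $f=m_\infty=f^*$ on $Z$.

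For each $x$, the function $\kappa'_\infty(\cdot,x)$ belongs to $\Hcal$, since $\kappa-\kappa'_\infty$ is positive semidefinite. It vanishes on $Z$ by Cauchy--Schwarz. As $f^*$ is regular and $\Gamma$ is equivalent to $\Pi$, this function is zero.
\end{proof}

\subsection{Constructing the acquisition function}

The acquisition function will keep a private prior concentrated near the target. It queries where its own posterior mean is correct.

\begin{theorem}\label{thm:main}
Let $d\ge2$, let $f^*$ be regular, and let $g\in C(\Xcal)$. The following are equivalent.
\begin{itemize}
\item[(i)] $g(x_0)=f^*(x_0)$ for some $x_0\in\Xcal$.
\item[(ii)] For every $\varepsilon>0$ there is an acquisition function under which, $P_{f^*}$-almost surely, the posterior $\Pi_t$ collapses to a random function $f_\infty$ with $\|f_\infty-g\|\le\varepsilon$.
\end{itemize}
When they hold, the law of $f_\infty$ can be made absolutely continuous with respect to $\Pi$. At the same time, either one of the following can be arranged:
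\begin{itemize}
\item[(A)] $P_{f^*}\ll P_\Pi$ on $\Dcal_\infty$, and all queries lie in a prescribed box $B\subset\Xcal$ containing $x_0$;
\item[(B)] the queries are dense in $\Xcal$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: the rule.} Assume (i). Perturb $g$ slightly near $x_0$ and approximate the result from $\Hcal$. This gives $h\in\Hcal$ and $x_+,x_-\in B$ with
\[
\|h-g\|\le\varepsilon/2,\qquad h(x_+)>f^*(x_+),\qquad h(x_-)<f^*(x_-).
\]
Let $\delta$ be half the minimum of $\varepsilon$ and these two gaps. Choose a modified prior $\Gamma$ with mean $h$ for which $b=\sum_kc_k\|e_k\|$ satisfies
\begin{equation}\label{eq:b}
b/\delta+\sqrt{W(b)/8}\le1/2.
\end{equation}
This is possible because $\sum\|e_k\|<\infty$. Both $\|s_0\|$ and $\EE_\Gamma\|f-h\|$ are at most $b$.

The rule works in \emph{runs}. A run computes $m_t$ and $s_t$ from $\Gamma$, using only the data of that run. While $\|m_t-h\|<\delta$, the set $\{x\in B:m_t(x)=f^*(x)\}$ is nonempty by the intermediate value theorem. The rule queries a point of this set with the largest $s_t$. At the first time $\tau$ with $\|m_\tau-h\|\ge\delta$, the run ends and a new one starts. The posterior $\Pi_t$ in the theorem always uses all the data.

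\emph{Step 2: some run lasts forever.} Consider the first run. Under $P_\Gamma$, the process $\|m_t-h\|$ is a submartingale with mean at most $b$. Doob's inequality gives $P_\Gamma(\tau<\infty)\le b/\delta$. By Lemma~\ref{lem:stall}(b) and \eqref{eq:b}, $P_{f^*}(\tau<\infty)\le1/2$. Each run starts afresh, so $P_{f^*}$-almost surely one of them never ends.

\emph{Step 3: absolute continuity.} Let $E_n$ be the event that an infinite run starts after query $n$. Condition on a history of length $n$ after which a run starts. The future data then have law $P_{f^*}$ under $P_{f^*}$, and law $\int P_f\,\Pi_n(df)$ under $P_\Pi$. The latter is equivalent to $P_\Gamma$, because $\Pi_n$, $\Pi$ and $\Gamma$ are equivalent. By Lemma~\ref{lem:stall}(a), the two conditional laws are equivalent on the event that this run is infinite. The laws of the history are equivalent as well. So $P_{f^*}$ and $P_\Pi$ are equivalent on each $E_n$, and Step 2 gives $P_{f^*}\ll P_\Pi$.

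\emph{Step 4: collapse.} Suppose first that $f\sim\Gamma$. In an infinite run, $\|m_\infty-h\|\le\delta$, so $m_\infty-f^*$ has opposite signs at $x_+$ and $x_-$. The maximum in \eqref{eq:track} is $\sqrt{v_{t+1}}$, which tends to zero by Lemma~\ref{lem:sum}. By Lemma~\ref{lem:collapse}, almost surely on an infinite run,
\[
s_t\to0\qquad\text{and}\qquad\|f-g\|\le\|m_\infty-h\|+\|h-g\|\le\varepsilon .
\]
By equivalence, the same holds when $f\sim\Pi_n$, and hence $P_\Pi$-almost surely on $E_n$. By \eqref{eq:var}, $\sigma_{n+t}\le s_t/\min_kc_k\to0$. So $P_\Pi$-almost surely on $\bigcup_nE_n$, the posterior collapses to $f_\infty=f$, and $\|f_\infty-g\|\le\varepsilon$. Step 3 transfers the collapse and this bound to $P_{f^*}$. It also shows that $f_\infty$ almost surely avoids any given $\Pi$-null set. This proves (ii) with (A).

\emph{Step 5: dense queries.} We insert extra queries at the points of a dense sequence, and the rule above ignores their outcomes. Let $L_j(f)=\exp(-\frac12\sum_{i\le j}(Y_i'-f(X_i'))^2)\le1$ be the likelihood of the first $j$ extra observations. For the posterior based on these and on $n$ original observations, the mean distance to $f_\infty$ is at most
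\[
D_{n,j}=\frac{\int\|f-f_\infty\|\,\Pi_n(df)}{\int L_j\,d\Pi_n}.
\]
For fixed $j$, the denominator tends to $L_j(f_\infty)>0$, so $D_{n,j}\to0$ almost surely. Choose deterministic $n_1<n_2<\cdots$ with $P_{f^*}(\sup_{n\ge n_j}D_{n,j}>1/j)\le2^{-j}$. Make the $j$th extra query after $n_j$ original ones. By Borel--Cantelli, the posterior still collapses to $f_\infty$.

\emph{Step 6: (ii) implies (i).} Fix $x\in\Xcal$. Under any acquisition function, the posterior mean satisfies the normal equation
\[
\mu_t(x)=\sum_{i\le t}\kappa(x,X_i)\big(f^*(X_i)-\mu_t(X_i)\big)+\sum_{i\le t}\kappa(x,X_i)\epsilon_i .
\]
The last sum is almost surely $o(t)$. Suppose $\mu_t\to f_\infty$ uniformly and $f_\infty-f^*$ has no zero. Then $f_\infty-f^*$ has constant sign and is bounded away from zero. Since $\kappa$ is bounded below on $\Xcal^2$, the first sum grows linearly in absolute value. This is impossible, as the left side is bounded. Hence (ii) gives $\min_\Xcal|g-f^*|\le\varepsilon$ for every $\varepsilon>0$.
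\end{proof}

For each fixed $x$, we have $f_\infty(x)\ne f^*(x)$ almost surely. So the credible interval at $x$, at any fixed level, eventually excludes the truth forever.

Under (A), every property that the data have almost surely under the working model also holds almost surely under $f^*$. The failure is therefore not specific to Bayes' rule. Any estimator that is $P_\Pi$-almost surely consistent on the event of collapse converges, under $P_{f^*}$, to the same wrong function.

The closest precedent is Example 1 of \citet{LW}, where adaptive covariates make the least squares slope of a straight line converge to a wrong value. Choosing queries so that the responses look alike under a fixed parameter and under a mixture is also the idea behind the lower bounds of \citet{Khamaru} and \citet{Lattimore}. Those arguments concern finitely many coefficients and covariates built for the purpose. Theorem~\ref{thm:main} uses only point evaluations under a standard kernel, controls the entire function, and identifies the closure of the set of attainable limits.

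\section{Practical consequences}\label{sec:practice}

\subsection{A standard acquisition function on pure noise}

The rule in Theorem~\ref{thm:main} knows $f^*$ on $B$. But if $f^*=0$, querying where the posterior mean is correct is exactly what level set algorithms try to do. Consider the straddle rule of \citet{Bryan} for the zero level,
\begin{equation}\label{eq:straddle}
X_t\in\operatorname*{argmax}_{x\in\Xcal}\ \big\{\beta\sigma_{t-1}(x)-|\mu_{t-1}(x)|\big\},
\end{equation}
where $\beta>0$ is fixed, usually at $1.96$. Let $q=P(|N(0,1)|\le\beta)$. Let $\bar r$ be the average of $\kappa/\sigma^2$ over $\Xcal^2$. In the original units, $\bar r\le(2\pi\ell^2)^{d/2}/\operatorname{vol}(\Xcal)$.

\begin{theorem}\label{thm:straddle}
Let $d\ge2$ and use the rule \eqref{eq:straddle}. Let $S$ be the event that the posterior collapses to a function taking both signs and that $\mu_{t-1}(X_t)=0$ for all large $t$. Then $P_0$ and $P_\Pi$ are equivalent on $S$, and
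\[
P_\Pi(S)\ge1-\bar r/q^2 .
\]
In particular, if $\bar r<q^2$, then on pure noise the posterior collapses to a nonzero function with positive probability.
\end{theorem}
\begin{proof}
The equivalence is Lemma~\ref{lem:stall}(a). Work under $P_\Pi$. By \eqref{eq:straddle} and Lemma~\ref{lem:sum},
\begin{equation}\label{eq:score}
\max_x\big\{\beta\sigma_{t-1}(x)-|\mu_{t-1}(x)|\big\}\le\beta\sqrt{v_t}\to0 .
\end{equation}
Let $S'$ be the event that $\mu_\infty$ takes both signs. We show that $S'\subset S$ almost surely, and then bound $P_\Pi(S')$.

On $S'$, \eqref{eq:score} implies \eqref{eq:track} with $f^*=0$ and $B=\Xcal$. By Lemma~\ref{lem:collapse}, the posterior collapses to $f$. The maximum in \eqref{eq:score} is eventually nonnegative, so $\mu_{t-1}(X_t)\to0$. Suppose that $\mu_{t-1}(X_t)\ne0$ along a subsequence with $X_t\to z$. Then $f(z)=0$.

Almost surely, $f$ does not vanish at a vertex of $\Xcal$, and on no face do $f$ and its tangential gradient vanish together. Here the interior counts as a face. This is Bulinskaya's lemma: a $C^1$ random map from $j$ dimensions to $\RR^{j+1}$ with uniformly bounded densities almost surely misses the origin \citep[Lemma 11.2.10]{AT}. So there is a coordinate direction $e$, tangent to the open face containing $z$, with $\partial_ef(z)\ne0$. For large $t$ in the subsequence, small moves from $X_t$ along $\pm e$ stay in $\Xcal$. By (F2), one of them decreases $|\mu_{t-1}|$ at rate at least $|\partial_ef(z)|/2$. By (F1), the Lipschitz constant of $\sigma_{t-1}$ tends to zero. This move increases the score in \eqref{eq:straddle}, a contradiction. Hence $S'\subset S$.

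Let $A$ be the fraction of the volume of $\Xcal$ on which $f<0$. Then $\EE A=1/2$. The indicators of $f(x)<0$ and $f(x')<0$ have covariance $\arcsin(r)/(2\pi)\le r/4$, where $r=\kappa(x,x')/\sigma^2$. So $\Var A\le\bar r/4$. By \eqref{eq:score}, $|\mu_\infty|\ge\beta\sigma_\infty$ everywhere, where $\sigma_\infty=\lim\sigma_t$. If $\mu_\infty\ge0$, then (F2) gives $\EE[A\mid\Dcal_\infty]\le(1-q)/2$. If $\mu_\infty\le0$, the same bound holds for $1-A$, because the zero set of $f$ has no volume. Thus $|\EE[A\mid\Dcal_\infty]-1/2|\ge q/2$ off $S'$. Chebyshev's and Jensen's inequalities give $1-P_\Pi(S')\le\bar r/q^2$.
\end{proof}

For example, $\Xcal=[-10,10]^2$, $\ell=1$ and $\beta=1.96$ give $P_\Pi(S)\ge0.98$.

\subsection{The price of robustness}

We now assume that the prior is \emph{correct}, and require frequentist validity at just one function. Let $C_t$ be $\Dcal_t$-measurable sets of functions. Call them \emph{$\alpha$-valid at $f^*$} if $P_{f^*}(\exists t:f^*\notin C_t)\le\alpha$.

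\begin{corollary}\label{cor:price}
Let $d\ge2$.

(a) Use the straddle rule. For every $\theta>0$ there is $\alpha>0$ with the following property. If $(C_t)$ is $\alpha$-valid at $0$, then with $P_\Pi$-probability at least $1-\bar r/q^2-\theta$, the posterior collapses to $f$ and yet $0\in C_t$ for all $t$.

(b) Use the rule of Theorem~\ref{thm:main}(A), and let $\alpha<1$ be arbitrary. If $(C_t)$ is $\alpha$-valid at $f^*$, then with positive $P_\Pi$-probability, the posterior collapses to $f$ and yet $f^*\in C_t$ for all $t$.
\end{corollary}
\begin{proof}
For (a), absolute continuity on $S$ gives $\alpha>0$ such that $P_0(N)\le\alpha$ implies $P_\Pi(N\cap S)\le\theta$. Take $N=\{\exists t:0\notin C_t\}$. For (b), the event that the posterior collapses and $f^*\in C_t$ for all $t$ has $P_{f^*}$-probability at least $1-\alpha$. So it is not $P_\Pi$-null.
\end{proof}

On the event in (a), any band that contains $C_t$ and covers $f$ has width at least $|f(x)|$ at every $x$ and every time. Meanwhile the posterior band shrinks to zero uniformly. The gap between the two, noted by \citet{NR} for their construction, is thus unbounded for every construction. This includes regularized and powered versions of the prior-posterior-ratio, whenever they are valid. Time-uniformity is not the cause, since the proof of (a) also applies to $N=\{0\notin C_t\}$ for a single $t$.

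\subsection{The roles of the kernel and the dimension}

For Mat\'ern kernels, and in one dimension, a collapsing posterior always comes with unbounded frequentist evidence.

\begin{proposition}\label{prop:safe}
Suppose that either (a) $\kappa$ is replaced by a Mat\'ern kernel and $f^*$ is continuous, or (b) $d=1$ and $f^*$ is analytic near $\Xcal$. Under any acquisition function, $P_\Pi$-almost surely, collapse of the posterior implies $R_t(f^*)\to\infty$. Hence $P_{f^*}$ and $P_\Pi$ are mutually singular on the event of collapse.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:stall}(c), inequality \eqref{eq:lower} and martingale convergence in $C(\Xcal)$ hold for Mat\'ern kernels too. So suppose that the posterior collapses, necessarily to $f\ne f^*$, and that $\sum\Delta_t^2<\infty$. It suffices to find a nonzero $\phi\in\Hcal$ with $\sum\phi(X_t)^2<\infty$, since \eqref{eq:lower} then contradicts $\sigma_t\to0$.

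In (a), $(f-f^*)(X_t)\to0$. A closed ball on which $f\ne f^*$ is therefore queried finitely often. A smooth bump supported there lies in $\Hcal$, which is a Sobolev space.

In (b), Lemma~\ref{lem:sum} gives $\EE\sum_t(f-\mu_{t-1})(X_t)^4=3\,\EE\sum_tv_t^2<\infty$. Hence $\sum_t(f-f^*)(X_t)^4<\infty$. Let $p$ be the monic polynomial whose zeros are those of $f-f^*$ in $\Xcal$, with multiplicity. Then $|p|\le C|f-f^*|$ on $\Xcal$, and $\phi=e^{-x^2/2}p^2$ works.

Singularity follows because $R_t(f^*)$ is $P_{f^*}$-almost surely bounded.
\end{proof}

\section{Discussion}\label{sec:discussion}

Sampling to a foregone conclusion classically refers to optional stopping, and \citet{KSS} give conditions under which a Bayesian cannot expect to do it. Their guarantee averages over the prior, as do the consistency theorems for sequential GP designs of \citet{Bect}. Such results leave out a null set of truths, which can be nonempty even in linear models \citep{NTR}. Theorem~\ref{thm:main} shows that the acquisition function can place this set on the prior mean and also choose the conclusion. The mechanism differs from the infinite-dimensional failures in \citet{DF} and \citet{Freedman}, which involve no adaptivity. \citet{Yarotsky} shows that noiseless expected improvement with the squared exponential kernel can miss the optimum of a smooth function. On the positive side, \citet{DNJ} prove a parametric Bernstein--von Mises theorem for adaptive data under the eigenvalue condition of \citet{LW}. \citet{HSL} show that, in the worst case over kernels, confidence intervals must exceed the posterior standard deviation by a factor of order $\sqrt{\gamma_t}$. Corollary~\ref{cor:price} concerns one standard kernel and typical draws from its prior, and says that valid bands need not shrink at all.

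Three questions are left open.
\begin{itemize}
\item \textbf{Rates.} We prove no rate of collapse, and it must be slow. For $f^*\in\Hcal$, the self-normalized bound of \citet{AY} gives $|\mu_t(x)-f^*(x)|=O(\sigma_t(x)\sqrt{\gamma_t})$ almost surely. So $\sigma_t(x)$ is at least of order $\gamma_t^{-1/2}$ wherever the limit is wrong. We also have no explicit lower bound on $P_0(S)$, or on the level $\alpha$ in Corollary~\ref{cor:price}(a).
\item \textbf{Other truths and kernels.} We do not know whether Theorem~\ref{thm:main} holds for every continuous $f^*$. Nor do we know whether it holds for kernels that are analytic but not entire, such as the rational quadratic. Lemma~\ref{lem:connected} uses growth at infinity in an essential way.
\item \textbf{Hyperparameter tuning.} Our working prior is fixed. By absolute continuity, a hyperparameter estimator that is almost surely consistent under $P_\Pi$ returns the working values in the setting of Theorem~\ref{thm:main}(A). We have not determined the limit of a posterior that integrates over hyperparameters.
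\end{itemize}

\end{document}
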